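# THEORETICAL LIMITS OF VARIANCE INFLATION AGAINST WOLF ATTACKS IN A HIGH-DIMENSIONAL MODEL OF MAP SPEAKER ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ohki and Otsuka broke maximum a posteriori (MAP) speaker adaptation with two trials, and suggested a background model with larger variances as a countermeasure. We determine what this countermeasure can achieve in a high-dimensional limit, with many random diagonal Gaussian components and speakers drawn from the MAP prior. The defender may tune every variance separately, by factors up to an explicit constant. First, we prove that two trials still succeed with probability tending to 1 if the false rejection rate stays at the original equal error rate. If it is any lower, one trial suffices. Second, we find the optimal one-trial and two-trial wolf attack probabilities at every false rejection rate up to 1/2. Third, we obtain the wolf attack probability as a function of a common inflation factor. It equals 1 on both sides of a narrow window, and the optimal factor lies at the edge of that window.

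**Index Terms**— biometrics, speaker recognition, wolf attack, MAP adaptation, variance inflation

## 1. INTRODUCTION

A small false acceptance rate protects a biometric system only against impostors who present their own samples. An attacker who knows the matching algorithm can instead design an input, called a wolf, that matches many users. The wolf attack probability (WAP) is the success rate of the best such input [1, 2].

Ohki and Otsuka [3] studied automatic speaker verification (ASV) in which speaker models are obtained from a universal background model (UBM) by MAP adaptation of the means [4]. They showed that almost every speaker accepts one of two opposite feature vectors of very large norm. As a possible remedy, they suggested making the variances of the UBM larger than those of the speaker models. This removes their wolves, because the likelihood ratio then vanishes at infinity.

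We ask how much of their result survives the remedy. We let the dimension grow while the mean genuine score $J$ of the uninflated system stays fixed. The mixture has many random diagonal components, and the speakers follow the MAP prior. The inflation factors are bounded, and are either shared by all components or below an explicit constant (Section 3.1). Let $\Phi$ be the standard normal distribution function. In this model our contributions are as follows:

1. **A lower bound for every such inflation.** Let $\tau_\beta$ be the log-threshold at which the uninflated system has false rejection rate (FRR) $\beta\le 1/2$. If $\tau_\beta\ge0$, every choice of inflation and threshold with FRR at most $\beta$ is broken in $n\in\{1,2\}$ trials with limiting probability at least $n\,\Phi(-\sqrt{2\tau_\beta})$. At the equal error rate (EER) we have $\tau_\beta=0$, so the two-trial conclusion of [3] survives in full. If $\tau_\beta<0$, one trial suffices.
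2. **A matching upper bound.** One explicit common factor attains this value, so the attack cannot be improved.
3. **The dependence on a common factor.** Too little inflation and too much inflation both admit an asymptotically universal one-trial wolf. We give the exact WAP in between.

All our wolves have coordinates that remain bounded as the dimension grows.

## 2. PREVIOUS WORKS

Une et al. [1] introduced WAP. Inuma et al. [2] showed that input-dependent thresholds control it when the score distribution of every input is known. The countermeasure studied here keeps a fixed threshold and changes only the UBM. Kryszczuk and Drygajlo [5] observed that noisy inputs fool likelihood-ratio face verifiers. Ohki and Otsuka [6] traced wolves to the mismatch between the UBM and the true feature distribution, and our Lemma 4 exploits a mismatch of this kind. Marras et al. [7] optimized "master voices" numerically against speaker verification systems.

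The closest work is [3], from which we take the feature-injection attacker and the use of two opposite trials. Its attack needs neither a prior on speakers nor the UBM parameters, while ours needs both. To our knowledge, its suggested countermeasure has not been analyzed before.

Our upper bound uses Ehrhard's inequality [8] through Lemma 5. That lemma combines two known ideas: the Gaussian comparison behind Kwapień's theorem [9] (see [10, Remarks 2.4]), and the tail bound for log-normal e-values of Blier-Wong and Wang [11].

## 3. VULNERABILITY UNDER VARIANCE INFLATION

### 3.1. MAP Adaptation with an Inflated UBM

Consider a base mixture of $M$ Gaussians on $\mathbb R^D$ with weights $w_i$, means $\mu_i$ and covariances $\Sigma_i=\mathrm{diag}(\sigma_{id}^2)$. A speaker $u=(\delta_1,\dots,\delta_M)$ has the model

$$\widehat p(x|u)=\sum_i w_i\,\widehat p_i(x|u),\qquad \widehat p_i(x|u)=\mathcal N(x\mid\mu_i+\Sigma_i^{1/2}\delta_i,\ \Sigma_i).\tag{1}$$

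The offsets $\delta_i$ are independent $\mathcal N(0,s^2I)$ vectors. This is the prior under which the mean update of [4], with relevance factor $s^{-2}$, is the MAP estimate. The frames of $u$ are drawn independently from Eq. (1).

The defender chooses factors $\kappa_{id}\ge1$ and uses the UBM

$$p(x)=\sum_i w_i\,p_i(x),\qquad p_i(x)=\mathcal N\big(x\mid\mu_i,\ \mathrm{diag}(\kappa_{id}\sigma_{id}^2)\big).\tag{2}$$

The factors may depend on the whole base mixture, but not on $u$.

All limits are taken as $D\to\infty$ under the following assumptions.

- **(A1)** The utterance length $F$ and the number $J=Ds^2/2>0$ are fixed.
- **(A2)** $\max_i w_i\to0$ and $\log(1/\min_i w_i)=o(D)$. In particular, $M\to\infty$ and $\log M=o(D)$.
- **(A3)** The $\mu_{id}$ and $\sigma_{id}$ are mutually independent copies of fixed bounded random variables $\mu$ and $\sigma$. Here $\mathbb E\mu=0<\mathbb E\mu^2$, and $\sigma$ is positive and bounded away from 0.

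We scale the features so that $\mathbb E\sigma^2=1$, which gives $\mathbb E\sigma^{-2}\ge1$. Put $m=\mathbb E\mu^2\,\mathbb E\sigma^{-2}$.

**Definition 1.** *An inflation is admissible if $1\le\kappa_{id}\le\kappa_0$ for a constant $\kappa_0$, and either $\kappa_0\log\kappa_0<2m$ or $\kappa_{id}$ does not depend on $i$.*

For example, if $m=1$, each of the $MD$ factors can be chosen freely in $[1,2.3]$. The optimal factors will turn out to be only $1+2J/D$.

**Lemma 1.** *Almost surely, the following holds for every $k$, every residue class $B$ modulo $k$, and every fixed monomial in the entries $\mu_{id},\sigma_{id}^{\pm1},\log\sigma_{id}$ of finitely many distinct components. The average of the monomial over $d\in B$, $d\le D$, tends to its expectation, uniformly in the choice of the components.*

*Proof.* If $\ell$ components are involved, Hoeffding's inequality bounds the probability of any fixed deviation by $2M^\ell e^{-cD}$ for some $c>0$. This is summable in $D$. Apply the Borel–Cantelli lemma to the countably many cases. □

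We fix a sequence of base mixtures with this property. The asymptotic results below therefore hold for almost every sequence.

### 3.2. Likelihood Ratio

Let $L_u(x)=\widehat p(x|u)/p(x)$. An utterance $X=(x_1,\dots,x_F)$ is accepted if

$$S_u(X)=\frac1F\sum_f\log L_u(x_f)>\tau.\tag{3}$$

The threshold $\tau$ may depend on $D$. Write $z_i(x)=\Sigma_i^{-1/2}(x-\mu_i)$, $\gamma_i(x)=w_ip_i(x)/p(x)$ and $L_i=\widehat p_i/p_i$. Then

$$L_u=\sum_i\gamma_iL_i,\qquad \log L_i=C_i-P_i+z_i^\top\delta_i-\tfrac12\|\delta_i\|^2,\tag{4}$$

where

$$C_i=\tfrac12\sum_d\log\kappa_{id},\qquad P_i(x)=\tfrac12\sum_da_{id}z_{id}(x)^2,\qquad a_{id}=1-\kappa_{id}^{-1}.$$

Inflation thus adds a bonus $C_i$ and subtracts a penalty $P_i$. Since $1-1/\kappa\le\log\kappa\le\kappa-1$,

$$C_i/\kappa_0\le\tfrac12\sum_da_{id}\le C_i.\tag{5}$$

If $\max_iC_i$ and $\|x\|_\infty$ are bounded, then so are all $P_i(x)$. In that case (A2) and Lemma 1 give, uniformly in $i$ and $x$,

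$$\log\big(w_ip_i(x)\big)=c_D-\tfrac12\|z_i(x)\|^2+o(D),\tag{6}$$

where $c_D=-D(\mathbb E\log\sigma+\frac12\log2\pi)$.

**Lemma 2.** *Let the inflation be admissible. Let $X$ be spoken by $u$ (sign $+$) or by an independent speaker (sign $-$), and let component $i_f$ generate $x_f$. Then*

$$S_u(X)\le\frac1F\sum_f\big(C_{i_f}-P_{i_f}(x_f)\big)+G+o_P(1),\tag{7}$$

*where $G$ converges in law to $\mathcal N(\pm J,2J/F)$. Equality holds if $\max_iC_i$ is bounded. Given $i_f$, the coordinates of $z_{i_f}(x_f)$ are independent $\mathcal N(0,1+s^2)$ variables.*

*Proof.* Consider a frame $x$ from component $i$. Then $z_i=\delta_i^*+\xi$, where $\xi\sim\mathcal N(0,I)$ and $\delta_i^*$ is $\delta_i$ or an independent copy of it. This gives the last claim.

In probability, $\|\delta_i\|^2\to2J$, and $\delta_i^\top\delta_i^*\to0$ for an independent copy. The vectors $\xi$ of different frames are independent. Hence the average $G$ of the terms $z_i^\top\delta_i-\|\delta_i\|^2/2$ has the stated limit.

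It remains to discard the other components. Since $\log M=o(D)$, all offsets have squared norm at most $4J$ with probability tending to 1. Condition on such offsets and on $i$, and let $g$ be the Gaussian density of $x$. For $j\ne i$, let $h_j$ be $\widehat p_j$ or $p_j$.

By Lemma 1, the means of $g$ and $h_j$ are at distance of order $\sqrt D$, and their variances are bounded. Thus $\int\sqrt{gh_j}\le e^{-cD}$ for some $c>0$. By (A2),

$$\mathbb E\Big(\sum_{j\ne i}\frac{w_jh_j(x)}{w_ig(x)}\Big)^{1/2}\le Mw_i^{-1/2}e^{-cD}\to0.$$

Also $\log(\widehat p_i/g)=O_P(1)$, so $\widehat p(x|u)=(1+o_P(1))w_i\widehat p_i(x|u)$. Together with $p\ge w_ip_i$ and Eq. (4), this proves Eq. (7).

If $\max_iC_i$ is bounded, Eqs. (4) and (5) give $\log L_i=O_P(1)$. Then $\log(p_i/g)=O_P(1)$, and so $p(x)=(1+o_P(1))w_ip_i(x)$ as well. □

For a common factor $\kappa_{id}=1+qs^2$ with fixed $q\ge0$, both $C_{i_f}$ and $P_{i_f}(x_f)$ tend to $qJ$, the latter in probability. The limiting scores are then $\mathcal N(\pm J,2J/F)$, exactly as without inflation. The limiting FRR equals $\beta$ at the threshold

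$$\tau_\beta=J+\sqrt{2J/F}\;\Phi^{-1}(\beta).\tag{8}$$

The limiting EER is $\Phi(-\sqrt{FJ/2})$, and it is attained at threshold 0.

### 3.3. Wolves under Arbitrary Admissible Inflation

**Definition 2.** *The $n$-trial wolf attack probability is*

$$\mathrm{WAP}_n=\sup_{X_1,\dots,X_n}\Pr\big[\max_lS_u(X_l)>\tau\big],$$

*where the probability is taken over $u$.*

Each of our attacks repeats one frame $F$ times, so its score is $\log L_u(x)$.

The defender may concentrate the inflation on a few coordinates, which the attacker should then avoid. Define

$$N=\big\lfloor(\max_iw_i)^{-1/2}\big\rfloor,\qquad \omega=\max_{i\ne j}\Big|\frac1D\sum_d(\sigma_{id}^2-1)(\sigma_{jd}^2-1)\Big|,$$

and $\varepsilon=(N^{-1}+\omega+D^{-1})^{1/4}$. Then $N\to\infty$, $\varepsilon\to0$ and $\varepsilon D\to\infty$. Let $T_i$ consist of $\lceil\varepsilon D\rceil$ coordinates with the largest $a_{id}$, and put

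$$\theta_i=\tfrac12\sum_{d\notin T_i}a_{id}.$$

If $C_i\le K$, Eq. (5) gives

$$\theta_i\le K,\qquad a_{id}\le\frac{2K}{\varepsilon D}\quad(d\notin T_i).\tag{9}$$

The first attack collects the bonus of a strongly inflated component.

**Lemma 3.** *Suppose $\max_jC_j\le K$. Let $i=i(D)$ satisfy $\theta_i\to\theta>0$ and $\limsup(\tau-C_i+\theta_i)\le\tau^*$. If $\theta>J+\tau^*$, then $\mathrm{WAP}_1\to1$. Otherwise, for $n=1,2$,*

$$\liminf\mathrm{WAP}_n\ge n\,\Phi\Big(-\sqrt{2\theta(J+\tau^*-\theta)/J}\Big).$$

*Proof.* Fix $\lambda\ge0$. Define $x^\pm$ by $z_{id}(x^\pm)=\pm\lambda$ for $d\notin T_i$ and $z_{id}(x^\pm)=0$ for $d\in T_i$. Then $\|z_i\|^2=\lambda^2D+o(D)$. For $j\ne i$, Lemma 1 gives

$$\|z_j\|^2=(2m+\lambda^2\mathbb E\sigma^{-2})D+o(D).$$

Hence $\gamma_i(x^\pm)\to1$ by Eq. (6). By Eq. (4),

$$\log L_u(x^\pm)-\tau\ge\pm\lambda\sqrt{2J}\,Z-(J+\tau^*-\theta)-\lambda^2\theta-o_P(1),$$

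where the standard normal variable $Z$ is the normalized sum of the $\delta_{id}$, $d\notin T_i$.

If $\theta>J+\tau^*$, take $\lambda=0$. Otherwise, for $\lambda>0$ the two events

$$\pm Z>\frac{J+\tau^*-\theta+\lambda^2\theta}{\lambda\sqrt{2J}}$$

are disjoint. The infimum of the right side over $\lambda>0$ is $\sqrt{2\theta(J+\tau^*-\theta)/J}$. □

The second attack applies when many components are weakly inflated. It finds a frame on which $k$ of them have equal posterior probability. There $L_u$ is essentially an average of $k$ independent terms, so it is large for almost all speakers once its mean is large. The difficulty is that the defender may place the inflation on the coordinates where it hurts most. We overcome this by building the frame from products of the standard deviations of randomly chosen components.

**Lemma 4.** *Suppose $\max_jC_j\le K$. Fix $0<\eta<J$, and suppose that $\mathcal A=\{i:\theta_i<J-\eta\}$ has at least $N$ elements. Then for all $R$ and $\zeta>0$ there are frames $x=x(D)$ with $\|x\|_\infty$ bounded and*

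$$\liminf\Pr[\log L_u(x)>R]\ge1-\zeta.$$

*Proof.* Fix $\lambda>0$ and an integer $k\ge2$, to be chosen at the end. Put $\alpha=\eta/(4J)$.

*Step 1: choosing the components.* Let $v_d=|\mathcal A|^{-1}\sum_{j\in\mathcal A}\sigma_{jd}^2$. Expanding the square gives

$$\frac1D\sum_d(v_d-1)^2\le O(1/N)+\omega.$$

Thus $D^{-1}\sum_d|v_d-1|=O(\varepsilon^2)$. Draw $i_1,\dots,i_k$ independently and uniformly from $\mathcal A$, and set

$$Q_l=\tfrac12\sum_{d\notin T_{i_l}}a_{i_ld}\prod_{j\ne l}\sigma_{i_jd}^2.$$

Since the $v_d$ are bounded, Eq. (9) gives

$$\mathbb E[Q_l\mid i_l]=\tfrac12\sum_{d\notin T_{i_l}}a_{i_ld}v_d^{k-1}=\theta_{i_l}+O(\varepsilon)\le J-\eta+o(1).$$

Call $l$ *good* if $Q_l\le J-\eta/2$. By Markov's inequality, this has probability at least $2\alpha-o(1)$. The indices are distinct with probability at least $1-k^2/N$. So for large $D$, some choice of distinct indices has at least $\alpha k$ good ones. Fix this choice and rename the indices $1,\dots,k$.

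*Step 2: equalizing the posteriors.* Put $y_d=\prod_{j\le k}\sigma_{jd}$ outside $T_1\cup\dots\cup T_k$, and $y_d=0$ on these $o(D)$ coordinates. For $r\in[0,1]^k$ define

$$x_d(r)=\lambda y_d+r_j\mu_{jd}\qquad(d\equiv j \bmod k,\ 1\le j\le k).$$

We expand $z_{id}^2=(\lambda y_d+r_j\mu_{jd}-\mu_{id})^2/\sigma_{id}^2$ and apply Lemma 1 on each residue class. The $o(D)$ exceptional coordinates do not affect the limiting averages.

The term in $\lambda^2$ averages to $\lambda^2$ for $i\le k$, and to $\lambda^2\mathbb E\sigma^{-2}\ge\lambda^2$ for $i>k$. The term linear in $\lambda$ averages to 0. The remaining term averages to $m(1+r_j^2)$ for $j\ne i$, and to $m(1-r_i)^2$ for $j=i$. With $\rho(r)=\lambda^2+m+m\|r\|^2/k$, we obtain, uniformly in $i$ and $r$,

$$\frac{\|z_i(x(r))\|^2}{D}\ \begin{cases}=\rho(r)-2mr_i/k+o(1),&i\le k,\\[2pt] \ge\rho(r)-o(1),&i>k.\end{cases}\tag{10}$$

Consider the continuous functions

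$$f_i(r)=\frac{\log\big(w_ip_i(x(r))\big)-c_D}{D}+\frac{\rho(r)}2-\frac m{2k}.$$

By Eqs. (6) and (10), $f_i=(m/k)(r_i-\frac12)+o(1)$ for $i\le k$, and $f_i\le-m/(2k)+o(1)$ for $i>k$.

The Poincaré–Miranda theorem [12] states that continuous functions $f_1,\dots,f_k$ on $[0,1]^k$ have a common zero if each $f_i$ is negative on $\{r_i=0\}$ and positive on $\{r_i=1\}$. This applies for large $D$. Let $x$ be the frame at such a zero.

Then $\gamma_1(x)=\dots=\gamma_k(x)$, and the other posteriors sum to at most $Me^{-mD/(2k)+o(D)}\to0$. Hence $\gamma_i(x)\to1/k$ for $i\le k$. The frame $x$ does not depend on $u$.

*Step 3: bounding the score.* We have $|z_{id}-\lambda y_d/\sigma_{id}|\le b$, where $b=2\sup|\mu|/\inf\sigma$ does not depend on $k$ or $\lambda$. For good $i$, the triangle inequality and Eq. (5) give

$$\sqrt{P_i(x)}\le\lambda\sqrt{Q_i}+b\sqrt K\le\lambda\sqrt{J-\eta/2}+b\sqrt K.$$

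By Eq. (10), the variance $V_i=s^2\|z_i\|^2$ of $z_i^\top\delta_i$ lies between $2J\lambda^2-o(1)$ and $2J(\lambda^2+2m)+o(1)$. The variables $W_i=\exp(z_i^\top\delta_i-V_i/2)$ are independent, with mean 1 and variance at most $e^{V_i}$. Since $C_i\ge0$, Eq. (4) gives, for good $i$,

$$\log L_i\ge\log W_i+\Lambda-o_P(1),\qquad \Lambda=J\lambda^2-J-\big(\lambda\sqrt{J-\eta/2}+b\sqrt K\big)^2.$$

By Chebyshev's inequality, the sum of the $W_i$ over good $i$ is at least $\alpha k/2$, except with probability at most

$$\frac{4e^{2J(\lambda^2+2m)}}{\alpha k}+o(1).\tag{11}$$

Outside this event, $\log L_u(x)\ge\Lambda+\log(\alpha/2)-o_P(1)$.

Now $\Lambda$ does not depend on $k$ and tends to infinity with $\lambda$. Choose $\lambda$ so that $\Lambda+\log(\alpha/2)>R$, and then choose $k$ so that the fraction in Eq. (11) is below $\zeta$. □

We now show that no admissible inflation escapes both attacks.

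**Theorem 1.** *Assume (A1)–(A3) and let $0<\beta\le1/2$. Consider any admissible inflations and any thresholds with $\limsup\mathrm{FRR}\le\beta$. If $\tau_\beta<0$, then $\mathrm{WAP}_1\to1$. If $\tau_\beta\ge0$, then*

$$\liminf\mathrm{WAP}_n\ge n\,\Phi\big(-\sqrt{2\tau_\beta}\big)\qquad(n=1,2).\tag{12}$$

*In particular, $\mathrm{WAP}_2\to1$ if $\beta$ is the limiting EER of the uninflated system.*

*Proof.* Fix $0<\eta<J$, with $\eta<-\tau_\beta$ if $\tau_\beta<0$. Let $C^*=\max_iC_i$, and let $\mathcal A$ be as in Lemma 4. Every subsequence has a further subsequence in one of the following cases.

*Case 1: $C^*\to\infty$.* Consider a genuine frame from a component $j$ with $C_j>C^*/2$. By Lemma 2 and Eq. (5), its penalty has mean at least $C^*/(2\kappa_0)$. Since $a_{jd}\le1$, the variance is at most $1+s^2$ times the mean. So $P_j\ge C^*/(4\kappa_0)$ with probability tending to 1, uniformly in such $j$. The other components satisfy $C_j-P_j\le C^*/2$.

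By Eq. (7) and the bound on FRR,

$$\tau\le\Big(1-\frac1{4\kappa_0}\Big)C^*+O(1).$$

Take $i$ with $C_i=C^*$ and submit $x=\mu_i$. For $j\ne i$, Lemma 1 gives $\|z_j\|^2=2mD+o(D)$, and so

$$\log\frac{w_ip_i(x)}{w_jp_j(x)}\ge\frac{mD}{\kappa_0}-(C_i-C_j)-o(D).$$

Here $C_i-C_j\le(D/2)\log\kappa_0$ always, and $C_i=C_j$ for shared factors. By Definition 1, the right side is at least $cD$ for some $c>0$. Thus $\gamma_i(x)\to1$ and $\log L_u(x)\ge C^*-J-o_P(1)$. Hence $\mathrm{WAP}_1\to1$.

*Case 2: $C^*\le K$ and $|\mathcal A|\ge N$.* Eq. (7) and the bound on FRR show that $\tau$ is bounded above. Lemma 4 gives $\mathrm{WAP}_1\to1$.

*Case 3: $C^*\le K$ and $|\mathcal A|<N$.* The total weight of $\mathcal A$ is at most $N\max_jw_j\to0$. So a genuine utterance avoids $\mathcal A$ with probability tending to 1.

For a genuine frame from component $j$, the part of $P_j$ outside $T_j$ has mean $(1+s^2)\theta_j$. By Eq. (9), its variance is $O(1/(\varepsilon D))$. Thus $P_j\ge\theta_j-o_P(1)$.

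Let $i$ maximize $C_i-\theta_i$ over $i\notin\mathcal A$. By Eq. (7), the genuine score is at most $C_i-\theta_i+G+o_P(1)$. The bound on FRR therefore forces

$$\limsup(\tau-C_i+\theta_i)\le\tau_\beta.$$

Pass to a subsequence with $\theta_i\to\theta\ge J-\eta$, and apply Lemma 3 with $\tau^*=\tau_\beta$. If $\theta>J+\tau_\beta$, then $\mathrm{WAP}_1\to1$. This always happens when $\tau_\beta<0$. Otherwise $0\le\tau_\beta\le J$, and

$$\theta(J+\tau_\beta-\theta)-J\tau_\beta=(J-\theta)(\theta-\tau_\beta)\le\eta J.$$

Indeed, the product is nonpositive for $\theta\ge J$, while for $\theta<J$ we have $0<J-\theta\le\eta$ and $\theta-\tau_\beta\le J$. Lemma 3 now gives $\liminf\mathrm{WAP}_n\ge n\Phi(-\sqrt{2(\tau_\beta+\eta)})$.

Letting $\eta\to0$ completes the proof. □

### 3.4. Optimality of the Wolves

We next bound the success of all utterances, including those whose frames differ.

**Lemma 5.** *Let $\xi$ be a standard Gaussian vector, and let $f$ be a finite convex function with $\mathbb Ee^{f(\xi)}\le1$. Then $\Pr[f(\xi)>y]\le\Phi(-\sqrt{2y})$ for all $y>0$.*

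*Proof.* Ehrhard's inequality implies that $\psi(t)=\Phi^{-1}(\Pr[f(\xi)\le t])$ is concave [8], [10, Section 2]. The claim is trivial for constant $f$. Otherwise $f$ is unbounded above, and with Markov's inequality this shows that $\psi$ is finite on $(0,\infty)$.

Since $\psi(t)\to\infty$, it has a supporting line at $y$ with a positive slope $1/c$. That is, $\psi(t)\le\psi(y)+(t-y)/c$ for all $t$. So $f(\xi)$ stochastically dominates $y+c(Z-\psi(y))$ for a standard normal $Z$.

Taking exponential moments gives $y-c\psi(y)+c^2/2\le0$. Hence $\psi(y)\ge y/c+c/2\ge\sqrt{2y}$. □

The next theorem is not asymptotic and does not use (A1)–(A3).

**Theorem 2.** *In the model of Eqs. (1)–(3), take any base mixture and any $D,M,F,s$. Let $\kappa_{id}=\kappa=1+qs^2$ with $q>0$, and put*

$$H=q\tau-(q-1)\frac D2\log\kappa-(1-q)_+\log M,\qquad \nu=\big(e^{Dq^2s^4/2}-1\big)^{1/2}.$$

*Then $\mathrm{WAP}_1\le e^{-H}$, and for $0<\eta<H$,*

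$$\mathrm{WAP}_1\le\Phi\big(-\sqrt{2(H-\eta)}\big)+\nu/\eta.\tag{13}$$

*Proof.* Let $R_h(\delta)=\exp\big((h^\top\delta-\|h\|^2/2)/s^2\big)$ be the density of $\mathcal N(h,s^2I)$ relative to $\mathcal N(0,s^2I)$. Let $U(\delta)=\kappa^{D/2}e^{-q\|\delta\|^2/2}$. For $\delta\sim\mathcal N(0,s^2I)$,

$$\mathbb EU=1,\qquad \mathbb EU^2=\Big(1+\frac{q^2s^4}{1+2qs^2}\Big)^{D/2}\le1+\nu^2.$$

A shift by $h$ therefore gives

$$\mathbb E[R_h(\delta)U(\delta-h)]=1,\qquad \mathbb E\big[R_h(\delta)\,|U(\delta-h)-1|\big]\le\nu.\tag{14}$$

Completing the square in Eq. (4), with $h=(1-1/\kappa)z_i(x)$, gives the identity

$$L_i(x)^q=\kappa^{(q-1)D/2}R_h(\delta_i)\,U(\delta_i-h).\tag{15}$$

Fix an utterance $X$. The AM–GM inequality gives $e^{qS_u(X)}\le F^{-1}\sum_fL_u(x_f)^q$. By convexity for $q\ge1$ and subadditivity for $q<1$,

$$L_u^q\le\sum_i\gamma_i^{\min(q,1)}L_i^q.$$

The coefficients on the right sum to at most $M^{(1-q)_+}$. By Eq. (15), acceptance of $X$ therefore implies $Y>e^H$, where

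$$Y=\sum_{f,i}c_{fi}\,R_{h_{fi}}(\delta_i)\,U(\delta_i-h_{fi}).$$

Here the $h_{fi}$ and $c_{fi}\ge0$ do not depend on $u$, and $0<\sum c_{fi}\le1$. Eq. (14) gives $\mathbb EY\le1$, which proves the first bound.

Now let $Y_0=\sum c_{fi}R_{h_{fi}}(\delta_i)$. Then $\log Y_0$ is convex in $u$, $\mathbb EY_0\le1$, and $\mathbb E|Y-Y_0|\le\nu$ by Eq. (14). Since $e^H-e^{H-\eta}\ge\eta$,

$$\Pr[Y>e^H]\le\Pr[\log Y_0>H-\eta]+\nu/\eta.$$

Lemma 5 gives Eq. (13). □

**Corollary 1.** *Under (A1)–(A3), Eq. (12) is sharp. If $\tau_\beta\ge0$, the factor $\kappa_{id}=1+s^2$ and the threshold $\tau=\tau_\beta+2D^{-1/4}$ give $\mathrm{FRR}\to\beta$ and $\mathrm{WAP}_n\to n\Phi(-\sqrt{2\tau_\beta})$ for $n=1,2$.*

*Proof.* The FRR follows from Eq. (8), and the lower bound from Theorem 1. In Theorem 2 we have $H=\tau$ and $\nu=O(D^{-1/2})$. Take $\eta=D^{-1/4}$ and use $\mathrm{WAP}_n\le n\,\mathrm{WAP}_1$. □

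## 4. EVALUATION

### 4.1. Common Inflation Factor

The simplest form of the countermeasure multiplies all variances by the same number.

**Theorem 3.** *Assume (A1)–(A3). Fix $q\ge0$ and $\tau\in\mathbb R$, and let $\kappa_{id}=1+qs^2$. For $n=1,2$,*

$$\lim\mathrm{WAP}_n=\begin{cases}1,&q<1\ \text{ or }\ q>1+\tau/J,\\[3pt] n\,\Phi\Big(-\sqrt{2q\big(\tau-(q-1)J\big)}\Big),&1\le q<1+\tau/J.\end{cases}$$

*Proof.* Both $C_i$ and $\theta_i$ tend to $qJ$, uniformly in $i$. For $q<1$, Lemma 4 applies with $\eta=(1-q)J/2$, since $\mathcal A$ eventually contains all $M\ge N$ components.

For $q\ge1$, Lemma 3 with $\theta=qJ$ and $\tau^*=\tau$ gives the lower bounds. For $1\le q<1+\tau/J$, Theorem 2 has $H\to q(\tau-(q-1)J)>0$ and $\nu\to0$. Taking $\eta=\sqrt\nu$ there gives the matching upper bound. □

### 4.2. Numerical Results

Table 1 evaluates Theorem 3 for $J=2$. For comparison, 60 features and relevance factor 16 give $J=1.875$. The entries are values of the limit formula, not measurements on speech.

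**Table 1**: Limiting $\mathrm{WAP}_1$ for $J=2$ and $\kappa=1+qs^2$.

| $\tau$ | $q<1$ | $q=1$ | $q=1.2$ | $q=1.4$ | $q=1.6$ | $q=2$ |
|---|---|---|---|---|---|---|
| 0.5 | 1 | 0.16 | 0.31 | 1 | 1 | 1 |
| 1.0 | 1 | 0.08 | 0.12 | 0.23 | 1 | 1 |
| 1.5 | 1 | 0.04 | 0.05 | 0.08 | 0.16 | 1 |

The best choice is $q=1$, for which the UBM is the average of the speaker models. Any smaller fixed $q$ gives no protection in the limit. All entries in a row have the same limiting false acceptance and false rejection rates, so these rates cannot distinguish a good factor from a useless one.

Longer utterances do not remove the wolves. The limiting EER tends to 0 as $F$ grows. However, $\tau_\beta\le J$ for $\beta\le1/2$, so Theorem 1 keeps the limiting $\mathrm{WAP}_1$ at or above $\Phi(-\sqrt{2J})$. For $J=2$ this is about 2.3%.

The assumption of many components cannot be dropped from Theorem 1. Take $0<q<1$, the EER threshold $\tau=0$, and a fixed $M<e^{qJ}$. Then $H\to(1-q)(qJ-\log M)>0$ in Theorem 2, and $\mathrm{WAP}_2$ stays bounded away from 1.

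## 5. CONCLUSION

We determined the limits of variance inflation in a high-dimensional model of MAP adaptation. It removes the large-norm wolves of [3], but at the original EER every admissible inflation leaves an asymptotically universal two-trial attack with bounded coordinates. At larger false rejection rates up to 1/2, the best attainable one-trial WAP is exactly $\Phi(-\sqrt{2\tau_\beta})$.

The lower bounds assume a random base mixture, independent speaker offsets and direct injection of features. We have not established how quickly the limits are approached, and the number of components used in Lemma 4 can be very large. Trained UBMs, correlated offsets and inflations outside Definition 1 remain to be studied.
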